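# A characterization of stability and sensitivity for optimal control with state constraints of arbitrary orders

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonlinear optimal control problems with several pure state constraints, whose orders are arbitrary and may differ. The reference control and parameter are continuous, and nothing is assumed about the structure of the contact sets. Perturbations are additive, uniformly small and preserve the orders. We give necessary and sufficient conditions for Lipschitz stability, in $L^2$, of the local solutions and Lagrange multipliers. They include a nondegeneracy condition weaker than pointwise linear independence, and a second order condition with a curvature term. Lipschitz stability is shown to imply directional differentiability at all nearby continuous parameters, provided that no constraint has order three. If that order occurs, the conclusion holds at parameters of class $C^2$, and it may fail at Lipschitz ones.

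**Keywords:** optimal control, higher order state constraints, parametric problems, Lipschitz stability, directional differentiability, second order conditions.

## 1. Introduction

A basic aim of parametric optimal control is to decide, from the reference solution alone, whether solutions and multipliers depend on the data in a Lipschitz continuous and directionally differentiable way.

For control constraints, Lipschitz stability was characterized by Dontchev and Malanowski (2000). For first order state constraints, sufficient conditions were found by Malanowski (1995) and by Dontchev and Hager (1998), and they were weakened in Malanowski (2007b). Our starting point is the theorem of Malanowski (2007a). It concerns one first order constraint, and it states that the weakened conditions are equivalent to Lipschitz stability together with directional differentiability.

Less is known for higher orders. Bonnans and Hermant (2007, 2009) admit arbitrary orders and characterize the well-posedness of the shooting algorithm, using a curvature term at touch points. They need finitely many junction points and further structural hypotheses. Hermant (2009) obtains stability without such hypotheses, for one constraint of order two, under a strong sufficient condition. We know of no published characterization, and no differentiability theorem, for higher orders and arbitrary contact sets.

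We prove both, for any number of constraints of any orders (Theorem 3). The result also differs from that of Malanowski (2007a) in three other respects.

- Differentiability is not used in the proof of necessity. It follows from Lipschitz stability at continuous parameters, with additional smoothness of the parameter required only if a constraint has order three.
- The exact constraint qualification is weaker than pointwise linear independence.
- Curvature terms enter the second order condition and the problem which gives the directional derivative. The latter may involve fourth derivatives of the constraints.

As in that paper, the estimates are in norms of $L^2$ type and there are no control constraints. Our perturbations have one derivative less, and both necessity and sufficiency refer to this larger class.

Several tools are borrowed. The linearization scheme is that of Robinson (1980). Curvature terms go back to Kawasaki (1988); for these, for nondegeneracy and for the reduction of touch points, see Bonnans and Shapiro (2000). Differentiation through second order epi-limits follows Do (1992) and Christof and Wachsmuth (2020). One regularity argument adapts the monotonicity formula of Weiss (1999). Proving necessity at nearby strictly complementary problems is the idea of Dontchev and Malanowski (2000) and Malanowski (2007a).

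Section 2 states the problem. Sufficient conditions for stability are proved in Section 3, and differentiability in Section 4. Section 5 establishes necessity and ends with the characterization.

## 2. Optimal control problem

Fix positive integers $q_1,\dots,q_d$, their maximum $q$, and a subspace $\Pi\subset\mathbb R^{n_x}$. For $p\in\{2,\infty\}$ put
$$
\begin{aligned}
W_p&=\textstyle\prod_{i=1}^d W^{q_i,p}(0,1),\qquad D_p=L^p(0,1;\mathbb R^{n_u})\times W_p,\\
Z_p&=L^p(0,1;\mathbb R^{n_x})\times L^p(0,1;\mathbb R^{n_u})\times W^{q-1,p}(0,1;\Pi)\times W_p .
\end{aligned}
$$
Products carry the sum of the norms. We write $W=W_2$, $Z=Z_2$, $H=Z_\infty$, and $\|\cdot\|_*$ for the norm of $W^*$. The letter $c$ denotes various positive constants. For $h\in H$ consider

$(\mathrm O)_h$ Minimize, over $u\in L^\infty(0,1;\mathbb R^{n_u})$,
$$J(u,h)=\int_0^1\big(\varphi(x,u)-h_1\cdot x-h_2\cdot u\big)\,dt$$
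subject to
$$\dot x=f(x,u)-h_3,\quad x(0)=0,\qquad G_i(u,h):=\vartheta_i(x)-h_{4,i}\le0\ \text{ on }[0,1],\quad i=1,\dots,d.$$

Local solutions are meant in the $L^\infty$ sense. Let $a=(a_0,\dots,a_{q-1})\in\Pi^q$ stand for $(h_3,\dots,h_3^{(q-1)})$. The formal time derivatives of the constraints are
$$\vartheta_i^0=\vartheta_i,\qquad \vartheta_i^{j+1}=D_x\vartheta_i^j\,(f(x,u)-a_0)+\sum_{k<j}D_{a_k}\vartheta_i^j\,a_{k+1}.$$
Our first standing assumption is:

**(I)** $\varphi,f\in C^{2q}$ and $\vartheta\in C^{2q+1}$. For $j<q_i$ the function $\vartheta_i^j$ does not depend on $u$.

We call $q_i$ the order of the $i$-th constraint, and we put $g_i(x,u,a)=\vartheta_i^{q_i}$.

REMARK 1. For $\Pi=\{0\}$, (I) is the usual order condition. If $q\le2$, that condition implies (I) for $\Pi=\mathbb R^{n_x}$. For $q\ge3$, arbitrary perturbations of the dynamics may lower the order, which is the reason for introducing $\Pi$. The problem of Malanowski (2007a) is the case $d=q=1$, $\Pi=\mathbb R^{n_x}$.

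For $\xi\in W^*$ define $\eta_\xi\in L^2(0,1;\mathbb R^d)$ by requiring $\langle\xi,y\rangle=\sum_i(\eta_{\xi,i},y_i^{(q_i)})$ whenever $y_i^{(j)}(0)=0$ for all $i$ and $j<q_i$. Then $\|\eta_\xi\|_2\le c\|\xi\|_*$. Multiplying $y$ by a cut-off function gives the reverse estimate for $\xi$ supported in a fixed interval $[t_*,1]$, $t_*>0$. For a measure $\nu$,
$$\eta_{\nu,i}(t)=\int_{(t,1]}\frac{(t'-t)^{q_i-1}}{(q_i-1)!}\,d\nu_i(t'),\qquad t<1,$$
and at $t=1$ we take the left limit.

A pair $(s,\nu)$ is *complementary* if $0\le s\in W_\infty$, $\nu$ is a nonnegative vector measure and $\langle\nu,s\rangle=0$. Introduce the Hamiltonian and the adjoint equation
$$\mathcal H=\varphi-h_1\cdot x-h_2\cdot u+\psi\cdot(f-h_3)+\eta\cdot g,\qquad -\dot\psi=D_x\mathcal H,\quad\psi(1)=0 .$$
For $w=(u,\eta)\in L^\infty$, let $\Phi(w,h)$ be the function $D_u\mathcal H$ evaluated along the corresponding $x$ and $\psi$. If $\eta=\eta_\nu$, it is the gradient of $J+\langle\nu,G\rangle$ with respect to $u$. We call $w=(u,\eta_\nu)$ a *stationary point* of $(\mathrm O)_h$ if $\Phi(w,h)=0$ and $(-G(u,h),\nu)$ is complementary.

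A parameter $h$ is *continuous* if $h_1$, $h_2$, $h_3^{(q-1)}$ and all $h_{4,i}^{(q_i)}$ are continuous. It is *regular* if it is continuous and, in case some $q_i$ equals $3$, these functions are of class $C^2$. Our second standing assumption is:

**(II)** $\hat h$ is continuous, and $\hat w=(\hat u,\hat\eta)$, $\hat\eta=\eta_{\hat\nu}$, is a stationary point of $(\mathrm O)_{\hat h}$ with $\hat u$ continuous.

Put $\hat s=-G(\hat u,\hat h)$, so that $\hat s_i\in C^{q_i}[0,1]$. At the reference point let
$$Q=D_u\Phi,\quad C=D_uG,\quad L=D_h(\Phi,G),\quad R(t)=D^2_{uu}\mathcal H,\quad B(t)=D_ug .$$
The form $Q[v]=(Qv,v)$ is the Hessian of the Lagrangian along the linearized state equation. The operators $C:L^p\to W_p$ and $L:Z_p\to D_p$ are bounded. Moreover,
$$Qv=Rv+K_1v,\qquad \big((Cv)_i^{(q_i)}\big)_i=Bv+K_2v,\qquad C^*\xi=B^{\top}\eta_\xi+K_2^*\eta_\xi,\tag{1}$$
where $K_1,K_2$ are integral operators with bounded kernels. Define the residual
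$$\delta(w,h)=\big(\Phi(w,h)-Q(u-\hat u)-(B^\top+K_2^*)(\eta-\hat\eta),\ \ G(u,h)+\hat s-C(u-\hat u)\big).$$
Then $w=(\hat u+v,\eta_\nu)$ is stationary for $(\mathrm O)_h$ exactly when, for $\delta=\delta(w,h)$,
$$Qv+C^*(\nu-\hat\nu)+\delta_1=0,\qquad (\hat s-Cv-\delta_2,\ \nu)\ \text{ is complementary}.\tag{2}$$
We have $\delta(\hat w,\hat h)=0$. The mean value theorem and Gronwall's lemma give, for $p=2,\infty$,
$$\|\delta(w^1,h^1)-\delta(w^2,h^2)-L(h^1-h^2)\|_{D_p}\le\omega(\rho)\big(\|w^1-w^2\|_p+\|h^1-h^2\|_{Z_p}\big)\tag{3}$$
whenever $\|w^j-\hat w\|_\infty,\|h^j-\hat h\|_H\le\rho$, where $\omega(\rho)\to0$ as $\rho\to0$.

The property to be characterized is the following.

**(H)** There are $\theta,\rho,\ell>0$ such that, for $\|h-\hat h\|_H<\theta$, problem $(\mathrm O)_h$ has exactly one stationary point $w_h=(u_h,\eta_h)$ with $\|w_h-\hat w\|_\infty<\rho$. The control $u_h$ is a local solution, and for any two such parameters
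$$\|w_{h^1}-w_{h^2}\|_2\le\ell\,\|h^1-h^2\|_Z.\tag{4}$$

By Gronwall's lemma, (4) implies the analogous estimate for $x$ and $\psi$ in $W^{1,2}$.

## 3. Basic stability results

Let $M_i=\{t:\hat s_i(t)=0\}$ and $N_i=\operatorname{supp}\hat\nu_i\subset M_i$. The set of *flat* contact points is
$$F_i=\{t:\hat s_i^{(j)}(t)=0\ \text{ for } j=0,\dots,q_i\}.$$
Every $t\in M_i\setminus F_i$ is an isolated zero of $\hat s_i$, of some multiplicity $k\le q_i$. Put $l_i(t)=\lceil k/2\rceil$, and note that $l_i(t)\le q_i-1$ if $q_i\ge2$.

Let $F_{i,\alpha}$ be the closed $\alpha$-neighborhood of $F_i$ in $[0,1]$. The set $T_i=M_i\setminus F_{i,\alpha}$ is finite. Define
$$E_\alpha=\{e\in W:\ e_i=0\text{ on }F_{i,\alpha},\ \ e_i^{(j)}(t)=0\text{ for }t\in T_i,\ j<l_i(t),\ \ i=1,\dots,d\}.$$
For $z\in W$ such that $z_i=0$ on $N_i$ for every $i$, put
$$\kappa(z)=\sum_{i:\,q_i\ge2}\int_{(0,1)}\frac{\dot z_i^2}{\ddot{\hat s}_i}\,d\hat\nu_i ,\tag{5}$$
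with the conventions $0/0=0$ and $c/0=+\infty$. For all other $z$ put $\kappa(z)=+\infty$. By Rolle's theorem, only isolated points of $N_i$ contribute to (5). The set where $\kappa$ is finite is a subspace, and $\kappa$ is a quadratic form on it.

Our conditions are:

**(A1)** $0\notin M_i$ for all $i$.

**(A2)** (*Nondegeneracy*) $CL^2+E_\alpha=W$ for some $\alpha>0$.

**(A3)** (*Legendre–Clebsch condition*) $R(t)\ge\gamma I$ for some $\gamma>0$ and almost all $t$.

**(A4)** (*Positivity*) $Q[v]+\kappa(Cv)>0$ for all $v\in L^2\setminus\{0\}$.

REMARK 2. Given (A1), the classical qualification implies (A2). That qualification requires, for each $t$, independence of the rows $B_i(t)$ with $t\in M_i$. Independence then holds uniformly on neighborhoods $U_i\not\ni0$ of $M_i$ which are finite unions of intervals. Take smooth $\chi_i$ supported in the interior of $U_i$ and equal to $1$ near $M_i$. Given $y\in W$, require $(Cv)_i=\chi_iy_i+(1-\chi_i)\pi$ on each component of $U_i$, where $\pi$ is the Taylor polynomial of $(Cv)_i$ of degree $q_i-1$ at the left end. Differentiating $q_i$ times and applying a right inverse of the relevant rows of $B(t)$, we obtain a Volterra equation of the second kind. Its solution satisfies $(Cv)_i=y_i$ near $M_i$.

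The space $E_\alpha$ grows as $\alpha$ decreases, and $M_i\setminus F_i$ is countable. So under (A1), (A2) we may fix $\alpha$ such that no point of $M_i$ is at distance exactly $\alpha$ from $F_i$. If $s\ge0$ is close to $\hat s$ in $W_\infty$, the zeros of $s_i$ then lie in $F_{i,\alpha}$ or near $T_i$. If $q_i=1$, they lie in $F_{i,\alpha}\cup T_i$, because the only possible element of $T_i$ is $t=1$, with $\dot{\hat s}_i(1)<0$.

LEMMA 1. *Let (A1) and (A2) hold.*

*(a) There is a bounded linear $P:W\to L^2$ with $y-CPy\in E_\alpha$ for all $y$. Hence $\|\xi\|_*\le c\|C^*\xi\|_2$ for $\xi\in E_\alpha^\perp$, and there is $v_0\in L^2$ with $(Cv_0)_i=-1$ on $M_i$ for all $i$.*

*(b) $e_i^2\le c\|e\|_W^2\,\hat s_i$ on $[0,1]$ for all $e\in E_\alpha$.*

*(c) For each $t$, the rows $B_i(t)$ with $t\in F_i$ are independent. The function $\hat\eta$ is continuous.*

*Proof.* For (a), take a right inverse of $(v,e)\mapsto Cv+e$ and put $v_0=-P(1,\dots,1)$.

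Part (b) needs checking only near $t\in T_i$. There $|e_i|\le c\|e_i^{(l)}\|_\infty|\cdot-t|^l$ with $l=l_i(t)$ if $q_i\ge2$, while $e_i^2\le\|\dot e_i\|_2^2\,|\cdot-1|$ if $q_i=1$.

For (c), suppose that $B(t)^\top\lambda=0$, where $\lambda\ne0$ and $\lambda_i=0$ unless $t\in F_i$. Take $\chi_n$ with $\|\chi_n\|_2=1$ and supports shrinking to $t$. For large $n$, the functionals $\langle\xi_n,y\rangle=\sum_i\lambda_i(\chi_n,y_i^{(q_i)})$ belong to $E_\alpha^\perp$, and their norms are bounded away from zero. But $C^*\xi_n\to0$ by (1), contrary to (a).

Finally, $\hat\eta_i$ can jump at $t\in(0,1)$ only if $q_i=1$ and $t\in F_i$. By (II) and $\Phi(\hat w,\hat h)=0$, the jump of $\hat\eta$ lies in the kernel of $B(t)^\top$. So it is zero. ∎

For complementary pairs, $(s_n,\nu_n)\to(\hat s,\hat\nu)$ will mean that $s_n\to\hat s$ in $W_\infty$ and $\nu_n\to\hat\nu$ weakly$^*$ as measures.

LEMMA 2. *Let (A1) and (A2) hold, and let $(s_n^j,\nu_n^j)\to(\hat s,\hat\nu)$ for $j=1,2$. Then there is $c$ such that, for large $n$,*
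$$\|\nu_n^1-\nu_n^2\|_*\le c\big(\|C^*(\nu_n^1-\nu_n^2)\|_2+\|s_n^1-s_n^2\|_W\big).$$

*Proof.* It suffices to argue along subsequences. We start with a factorization.

Let $U$ be a small compact interval, a neighborhood in $[0,1]$ of a point $t>0$. Let $\sigma\in C^k(U)$ be the product of $|\cdot-t|^k$ and a positive continuous function, with $k$ even if $t<1$. Let $0\le\sigma_n\to\sigma$ in $W^{k,\infty}(U)$. We claim that, along a subsequence,
$$\sigma_n\ge c\prod_{j=1}^k|\cdot-r_{n,j}|\quad\text{on }U,\qquad r_{n,j}\to t,$$
where each point other than $1$ occurs an even number of times.

This is clear for $k=0$. For $k\ge1$ let $r_n$ minimize $\sigma_n$ on $U$, so that $r_n\to t$. Square brackets will denote divided differences. If $r_n<1$, then $k\ge2$, $\dot\sigma_n(r_n)=0$ and
$$\sigma_n\ge(\cdot-r_n)^2\,\sigma_n[r_n,r_n,\cdot].$$
If $r_n=1$, then $\sigma_n\ge(1-\cdot)(-\sigma_n[1,\cdot])$. In both cases the last factor is nonnegative. By the integral formula for divided differences, it converges to $\sigma/(\cdot-t)^2$ in $W^{k-2,\infty}$, respectively to $\sigma/(1-\cdot)$ in $W^{k-1,\infty}$. Induction proves the claim.

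Apply the claim to $s_{n,i}^1+s_{n,i}^2$ at each $t\in T_i$ with $q_i\ge2$, and add a factor $|\cdot-1|$ if $k$ is odd. With $l=l_i(t)$ and after relabeling,
$$s^1_{n,i}+s^2_{n,i}\ge c\prod_{j=1}^{l}(\cdot-r_{n,j})^2\quad\text{on a fixed neighborhood of }t.\tag{6}$$

Let $\Gamma y$ consist of the restrictions $y_i|_{F_{i,\alpha}}\in W^{q_i,2}(F_{i,\alpha})$ and the numbers $y_i^{(j-1)}(t)/(j-1)!$ for $t\in T_i$, $1\le j\le l_i(t)$. Each $F_{i,\alpha}$ is a finite union of intervals, so $\Gamma$ is onto, and its kernel is $E_\alpha$. By (A2), $\Gamma C$ is onto.

Form $\Gamma_n$ by replacing these numbers, for $q_i\ge2$, with $y_i[r_{n,1},\dots,r_{n,j}]$. Then $\Gamma_n\to\Gamma$ in norm. Hence, for large $n$, every $y$ with $\|y\|_W\le1$ can be written as
$$y=Cv+e,\qquad\Gamma_ne=0,\qquad\|v\|_2+\|e\|_W\le c.$$
By (6) and the interpolation error formula, $e_i^2\le c(s^1_{n,i}+s^2_{n,i})$ on the supports of $\nu^1_{n,i}$ and $\nu^2_{n,i}$. If $q_i=1$, then $e_i$ vanishes there. Put $\xi=\nu_n^1-\nu_n^2$. The Cauchy–Schwarz inequality and complementarity give
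$$\langle\xi,e\rangle^2\le c\,\langle\nu_n^1+\nu_n^2,\,s_n^1+s_n^2\rangle=c\,\langle\xi,s_n^2-s_n^1\rangle .$$
Thus $\|\xi\|_*\le c\|C^*\xi\|_2+c\|\xi\|_*^{1/2}\|s_n^1-s_n^2\|_W^{1/2}$, and the assertion follows. ∎

By (1) and (A3), $Q[\cdot]$ is a Legendre form. That is, it is weakly lower semicontinuous, and $v_n\rightharpoonup v$ together with $Q[v_n]\to Q[v]$ implies $v_n\to v$.

LEMMA 3. *Let (A1), (A3) and (A4) hold. Suppose that $(s_n,\nu_n)\to(\hat s,\hat\nu)$, $0<\tau_n\to0$, $\|v_n\|_2=1$, $z_n-Cv_n\to0$ in $W$, and $\tau_nz_n\le s_n$. Then*
$$\liminf\big(Q[v_n]-2\tau_n^{-1}\langle\nu_n,z_n\rangle\big)>0 .$$

*Proof.* Otherwise pass to a subsequence along which the upper limit is nonpositive and $v_n\rightharpoonup v$. Put $z=Cv$, so that $z_{n,i}\to z_i$ in $C^{q_i-1}$. Since $z_{n,i}\le0$ on $\operatorname{supp}\nu_{n,i}$, we have $\int|z_{n,i}|\,d\nu_{n,i}=O(\tau_n)$. Hence $z_i=0$ on $N_i$.

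Let $q_i\ge2$, $t_1<1$ and $t\in\operatorname{supp}\nu_{n,i}\cap[0,t_1]$. Then $s_{n,i}(t)=\dot s_{n,i}(t)=0$. Expanding the inequality $\tau_nz_{n,i}\le s_{n,i}$ at $t+\tau_nr$ gives
$$-\tau_n^{-1}z_{n,i}(t)\ge r\dot z_i(t)-\tfrac12r^2\ddot{\hat s}_i(t)-o(1),\tag{7}$$
uniformly in such $t$ and in bounded $r$. Choose $r=\dot z_i(t)/(|\ddot{\hat s}_i(t)|+\varepsilon)$ and integrate against $\chi\,d\nu_{n,i}$, where $0\le\chi\le1$ is continuous and supported in $[0,t_1]$. Letting $n\to\infty$, and then $\varepsilon\to0$ and $\chi\uparrow1$ on $[0,1)$, we get
$$\liminf\big(-2\tau_n^{-1}\langle\nu_n,z_n\rangle\big)\ge\kappa(z).$$
Therefore $Q[v]+\kappa(Cv)\le0$, and $v=0$ by (A4). But then $\liminf Q[v_n]\ge\gamma$, a contradiction. ∎

We shall use an elementary inequality. If $A_0$ is symmetric and positive semidefinite, $\nu$ is a vector measure and $m(t)=\nu((t_0,t])$, then Fubini's theorem gives
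$$\tfrac12A_0m(t)\cdot m(t)\le\int_{(t_0,t]}A_0m\cdot d\nu .\tag{8}$$
Put $A=BR^{-1}B^\top$. Under (A1)–(A3) this matrix function is continuous. By Lemma 1(c), its principal block for the indices $i$ with $t\in F_i$ is positive definite at $t$.

PROPOSITION 1. *Let (A1)–(A4) hold. There are $\varepsilon_0,\rho_0,r_0,c_1>0$ such that, for $\|\delta\|_{D_\infty}\le\varepsilon_0$, system (2) has exactly one solution $S(\delta)=(\hat u+v,\eta_\nu)$ with $\|S(\delta)-\hat w\|_\infty\le\rho_0$. Its component $v$ minimizes*
$$\mathcal J_\delta(v)=\tfrac12Q[v]+(\delta_1,v)+\langle\hat\nu,\hat s-Cv-\delta_2\rangle\quad\text{subject to }Cv+\delta_2\le\hat s,\ \ \|v\|_2\le r_0 .$$
*On this ball of $D_\infty$,*
$$\|S(\delta^1)-S(\delta^2)\|_2\le c_1\|\delta^1-\delta^2\|_{D_2},\tag{9}$$
$$\limsup\|S(\delta_n)-\hat w\|_\infty\le c_1\limsup\|\delta_n\|_{D_\infty}\quad\text{whenever }\|\delta_n\|_{D_2}\to0.\tag{10}$$

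*Proof. Existence.* By Lemma 3 with $(s_n,\nu_n)=(\hat s,\hat\nu)$, there is $r_0$ such that $v=0$ is the only minimizer of $\mathcal J_0$. For small $\delta\ne0$, the point $c\|\delta\|_{D_2}v_0$ is strictly feasible, so a minimizer $v_\delta$ exists.

As $\delta\to0$ in $D_2$, the upper limit of the minimal values is at most zero. Hence $v_\delta\rightharpoonup0$ and $\limsup Q[v_\delta]\le0$, which gives $v_\delta\to0$. The constraint $\|v\|_2\le r_0$ is then inactive. The multiplier rule under Slater's condition yields a measure $\nu_\delta$ satisfying (2), and $v_\delta\in L^\infty$ by (1).

Testing (2) with $v_0$ shows that the measures $\nu_\delta$ are bounded. Any weak$^*$ limit $\nu$ has $\operatorname{supp}\nu_i\subset M_i$ and $C^*\nu=C^*\hat\nu$. So $\nu=\hat\nu$ by Lemma 1(a).

*Estimate (10) for these solutions.* Let $\delta_n\to0$ in $D_2$, and denote the corresponding slacks and measures by $s_n$ and $\nu_n$. Put $\zeta_n=\eta_{\nu_n}-\hat\eta$. These functions are uniformly bounded. If $q_i\ge2$, then $\zeta_{n,i}\to0$ uniformly. If $q_i=1$, the same holds on each $[0,t_1]$ with $t_1<1$, because $\eta_{\nu_n,i}$ is monotone and $\hat\eta_i$ is continuous. By (1) and (2),
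$$v_{\delta_n}=-R^{-1}B^\top\zeta_n,\qquad \big(s_{n,i}^{(q_i)}-\hat s_i^{(q_i)}\big)_i=A\zeta_n,\tag{11}$$
up to errors bounded by $c\|\delta_n\|_{D_\infty}+o(1)$.

It remains to estimate, near $t=1$, the first order components which are active at $1$. Split their indices into $I$, where $1\in F_i$, and $I'$, where $\dot{\hat s}_i(1)\le-c_0<0$. Let $A_0$ be the block of $A(1)$ for $I\cup I'$, and let $m(t)=(\nu_{n,i}((t_1,t]))_{i\in I\cup I'}$.

Take any $\varepsilon>c\limsup\|\delta_n\|_{D_\infty}$. For $t_1$ close to $1$ and $n$ large, (11) gives, almost everywhere on $(t_1,1)$,
$$|\zeta_{n,i}+m_i|\le\varepsilon,\qquad \dot s_{n,i}\le\dot{\hat s}_i(1)-(A_0m)_i+\varepsilon .$$
At $t\in\operatorname{supp}\nu_{n,i}\cap(t_1,1)$ the nonnegative function $s_{n,i}$ vanishes. Since $m$ is right continuous, this forces $(A_0m(t))_i\le\dot{\hat s}_i(1)+\varepsilon$. By (8),
$$0\le\tfrac12A_0m\cdot m\le\varepsilon|m_I|_1-(c_0-\varepsilon)|m_{I'}|_1 .$$
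For small $\varepsilon$ it follows that $|m_{I'}|\le c\varepsilon|m_I|$. The $I$-block of $A_0$ is positive definite, so $|m|\le c\varepsilon$. This proves (10) when $\varepsilon_0$ is small.

*Uniqueness and (9).* It suffices to prove (9) for arbitrary solutions of (2) which are uniformly close to $\hat w$, with $\delta$ small in $D_\infty$. Suppose it fails. Then there are distinct solutions $w_n^1,w_n^2\to\hat w$ in $L^\infty$, with $\delta_n^j\to0$ in $D_\infty$ and
$$\|\delta_n^1-\delta_n^2\|_{D_2}=o(\|w_n^1-w_n^2\|_2).$$
Put $\tau_n=\|u_n^1-u_n^2\|_2$. Lemma 2 and (2) give $\|\nu_n^1-\nu_n^2\|_*=O(\tau_n)$ and $\|\delta_n^1-\delta_n^2\|_{D_2}=o(\tau_n)$. Set
$$v_n=(u_n^1-u_n^2)/\tau_n,\qquad z_n=(s_n^2-s_n^1)/\tau_n=Cv_n+o(1).$$
Subtracting the equations (2) and testing with $v_n/\tau_n$, we obtain
$$Q[v_n]+\tau_n^{-1}\langle\nu_n^1-\nu_n^2,z_n\rangle\to0 .$$
The left side is the mean of the expressions in Lemma 3 for $(s_n^2,\nu_n^2,v_n,z_n)$ and for $(s_n^1,\nu_n^1,-v_n,-z_n)$. This contradicts that lemma. ∎

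THEOREM 1. *Conditions (A1)–(A4) imply (H). Moreover, $\|w_h-\hat w\|_\infty\to0$ as $h\to\hat h$ in $H$.*

*Proof.* Take $\rho\le\rho_0$ with $c_1\omega(\rho)\le\frac12$ and $\omega(\rho)\rho\le\varepsilon_0/2$. The set
$$\{w:\|w-\hat w\|_\infty\le\rho,\ \|w-\hat w\|_2\le r\}$$
is complete in $L^2$. On it, for $\|h-\hat h\|_H<\theta$, estimate (3) gives
$$\|\delta(w,h)\|_{D_\infty}\le\omega(\rho)\rho+c\theta,\qquad\|\delta(w,h)\|_{D_2}\le\omega(\rho)r+c\theta .$$
Choose first $r$ and then $\theta$ small. By (9) and (10), the map $w\mapsto S(\delta(w,h))$ sends this set into itself, with values at uniform distance less than $\rho$ from $\hat w$. By (3) and (9) it is a contraction in $L^2$. Its fixed point is a stationary point.

Every stationary point in the $\rho$-ball satisfies $w=S(\delta(w,h))$, so (3) and (9) also give uniqueness and (4). Since $\rho$ can be taken arbitrarily small, $w_h\to\hat w$ uniformly.

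Suppose that $h_n\to\hat h$ and $u_{h_n}$ is not a local solution. Choose feasible $u_n$ of lower cost with $\|u_n-u_{h_n}\|_\infty\to0$. Write
$$u_n-u_{h_n}=\tau_nv_n,\quad\|v_n\|_2=1,\qquad G(u_n,h_n)-G(u_{h_n},h_n)=\tau_nz_n.$$
Let $\nu_n$ be the multiplier of $u_{h_n}$. By (3), $z_n=Cv_n+o(1)$, and expansion of the Lagrangian gives
$$0>J(u_n,h_n)-J(u_{h_n},h_n)=\tfrac12\tau_n^2\big(Q[v_n]-2\tau_n^{-1}\langle\nu_n,z_n\rangle+o(1)\big).$$
This contradicts Lemma 3. ∎

## 4. Sensitivity results

Throughout this section (A1)–(A4) hold. We begin with regularity in time. Under the classical qualification, the continuity and Lipschitz continuity established in the next proof are known (Hager, 1979; Bonnans, 2010). We also need one-sided derivatives at every point.

LEMMA 4. *(a) If $h$ is continuous and close to $\hat h$, then $u_h$ is continuous.*

*(b) If some $q_i=3$ and $\hat h$ is regular, then $\hat u$ has both one-sided derivatives at every point of $(0,1)$.*

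*Proof.* By (A3), the equation $D_u\mathcal H=0$ determines $u$, near the reference trajectory, as a $C^1$ function of $(x,\psi,\eta,h_2,a)$. At the reference values its derivative in $\eta$ is $-R^{-1}B^\top$. In case (b) this function is $C^2$.

(a) It suffices to exclude an atom $\Delta$ of the first order components of the multiplier at a point $t\in(0,1)$. Let $I=\{i:\Delta_i>0\}$. The slacks $s_i$, $i\in I$, attain their minimum at $t$, so the jumps of $\dot s_i$ are nonnegative. The vector of these jumps is $-(A_{II}(t)+o(1))\Delta_I$ as $h\to\hat h$. The point $t$ is close to every $F_i$, $i\in I$, so by compactness $A_{II}(t)$ is uniformly positive definite. Multiplying by $\Delta_I$ gives $\Delta=0$.

(b) Fix $t_0\in(0,1)$. Put $I=\{i:q_i=1,\ t_0\in M_i\}$ and $A_0=A_{II}(t_0)$. Near $t_0$,
$$\dot{\hat s}_I=\Psi(\hat\eta_I,X),\qquad X=\big(\hat x,\hat\psi,(\hat\eta_j)_{j\notin I},\hat h_2,\hat a,\dot{\hat h}_{4,I}\big),\tag{12}$$
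where $\Psi\in C^2$ and $D_\eta\Psi=A_0$ at $t_0$. For $j\notin I$, the function $\hat\eta_j$ is either locally constant, or Lipschitz with a monotone derivative. So $X$ is Lipschitz near $t_0$.

Let $m(t)=\hat\nu_I((t_0,t])$. Then $\dot{\hat s}_I(t)=-A_0m(t)+O(t-t_0+|m(t)|^2)$, and $\dot{\hat s}_i=0$ on $N_i\cap(0,1)$. By (8), $|m(t)|\le c(t-t_0)$ for $t>t_0$ close to $t_0$, with $c$ independent of $t_0$. Thus the continuous function $\hat\eta$ has uniformly bounded right Dini derivatives, and so it is Lipschitz. Hence $\hat u$ is Lipschitz, and $\dot X$ has bounded variation near $t_0$.

Differentiating (12), we find
$$\ddot{\hat s}_I=y-A_0\varrho+O(|t-t_0|).$$
Here $y$ has bounded variation, and $\varrho$ is the bounded density of $\hat\nu_I$. Fix one side of $t_0$, substitute $t=t_0\pm e^{-\lambda}$, and put $Y(\lambda)=e^{2\lambda}\hat s_I(t)$. The functions $Y,Y',Y''$ are bounded, and almost everywhere
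$$Y''-3Y'+2Y=y-A_0\varrho+O(e^{-\lambda}),\qquad \varrho_iY_i=\varrho_iY_i'=0.\tag{13}$$
Multiply by $A_0^{-1}Y'$ and integrate. The term with $\varrho$ vanishes, and the term with $y$ stays bounded after an integration by parts. Hence $\int^\infty|Y'|^2d\lambda<\infty$, and so $Y'\to0$.

Let $Y(\lambda_n)\to Y_\infty$ with $\lambda_n\to\infty$, and let $y_\infty$ be the limit of $y$. Integrating (13) over $[\lambda_n,\lambda_n+1]$ gives
$$\big(A_0^{-1}(2Y_\infty-y_\infty)\big)_i=0\quad\text{whenever }Y_{\infty,i}>0.$$
So $Y_\infty$ is determined by the set of its nonzero components. The limit set of $Y$ is therefore finite. It is also connected, so $Y$ converges.

Since $\dot{\hat s}_I(t)/(t-t_0)=2Y-Y'$, the function $\dot{\hat s}_I$ has one-sided derivatives at $t_0$. So does $X$. By (12) the same is true of $\hat\eta_I$, and hence of $\hat u$. ∎

From now on in this section, except in Remark 3, $\hat h$ is regular. Let $\mathcal T$ be the set of pairs $(i,t)$ such that $q_i\ge3$, $t<1$ is an isolated point of $N_i$, and $\ddot{\hat s}_i(t)=0$. At such a point the third derivative of $\hat s_i$ vanishes too, and
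$$\hat s_i(t+r)=b(r)r^4+o(r^4),\qquad b(r)=b_\pm\ge0\ \text{ for }\pm r>0.\tag{14}$$
This is clear for $q_i\ge4$, and it follows from Lemma 4(b) for $q_i=3$.

Let $\beta_{i,t}$ be the value at $0$ of the least concave majorant of $\frac12r^2-b(r)r^4$. It is infinite exactly when $b_+b_-=0$, and it equals $1/(16b)$ if $b_+=b_-=b$.

Let $\mathcal I$ be the set of $i$ such that $q_i\ge2$, $1$ is an isolated point of $N_i$, and $\dot{\hat s}_i(1)=0$. If $z_i\le0$ on $M_i$ for all $i$, put
$$\Sigma(z)=\tfrac12\kappa(z)+\sum_{(i,t)\in\mathcal T}\hat\nu_i(\{t\})\,\beta_{i,t}\big(\ddot z_i(t)_+\big)^2+\sum_{i\in\mathcal I}\hat\nu_i(\{1\})\,\frac{\big(\dot z_i(1)_-\big)^2}{2\ddot{\hat s}_i(1)},\tag{15}$$
where $\infty\cdot0=0$ and the subscripts $\pm$ denote positive and negative parts. Otherwise put $\Sigma(z)=+\infty$. For $\tau>0$ define
$$\Sigma_\tau(z)=-\tau^{-1}\langle\hat\nu,z\rangle\ \text{ if }\tau z\le\hat s,\qquad\Sigma_\tau(z)=+\infty\ \text{ otherwise}.$$

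We need a standard cut-off estimate. For a closed set $\Omega\subset[0,1]$ with closed $\varepsilon$-neighborhood $\Omega_\varepsilon$, take smooth $0\le\chi_\varepsilon\le1$ with $\chi_\varepsilon=0$ on $\Omega_\varepsilon$, $\chi_\varepsilon=1$ off $\Omega_{3\varepsilon}$, and $|\chi_\varepsilon^{(j)}|\le c\varepsilon^{-j}$. If $y^{(j)}=0$ on $\Omega$ for $j<k$, Taylor's formula gives
$$\|(1-\chi_\varepsilon)y\|_{W^{k,p}}\le c\,\|y^{(k)}\|_{L^p(\Omega_{3\varepsilon})}.\tag{16}$$

LEMMA 5. *Let $\tau\to0$.*

*(a) If $z_\tau\rightharpoonup z$ in $W$, then $\liminf\Sigma_\tau(z_\tau)\ge\Sigma(z)$.*

*(b) For every $z$ there are $z_\tau\to z$ in $W$ with $\limsup\Sigma_\tau(z_\tau)\le\Sigma(z)$.*

*Proof.* The components decouple, so we fix one and omit $i$, except in $q_i$.

(a) Assume the lower limit is finite. Then $z\le0$ on $M$ and, as in Lemma 3, $z=0$ on $N$. Since $-z_\tau/\tau\ge0$ on $N$, Fatou's lemma reduces the assertion to a bound at each isolated point $t$ of $N$. Maximizing over $r$ in (7) gives the term of $\frac12\kappa$. The same expansion with $r\le0$ gives the endpoint term.

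At a point of $\mathcal T$ we may thus assume $\dot z(t)=0$. Evaluating the constraint at $t+\sqrt\tau\,r$ yields
$$-z_\tau(t)/\tau\ge r\,\dot z_\tau(t)/\sqrt\tau+\tfrac12\ddot z(t)r^2-b(r)r^4-o(1).$$
Averaging over two values of $r$ with mean zero removes the first term on the right. If $\ddot z(t)>0$, the supremum of the remaining averages is $\beta\,\ddot z(t)^2$, by scaling.

(b) Let $\Sigma(z)<\infty$. By a diagonal argument, $z$ may be replaced by arbitrarily close functions which do not increase $\Sigma$. We make two such replacements.

First let $\Omega=\{t:z^{(j)}(t)=0\text{ for }j<q_i\}$. This set contains all accumulation points of $N$, and $z^{(q_i)}=0$ almost everywhere on it. By (16), $\chi_\varepsilon z\to z$. The cut-off multiplies the contribution of each point $t$ to (15) by $\chi_\varepsilon(t)^2$. So we may assume that $N\cap\operatorname{supp}z$ consists of finitely many isolated points $t_j$ of $N$. There are none if $q_i=1$. If $q_i=2$ and $t_j<1$, then $\ddot{\hat s}(t_j)>0$.

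Next consider those $t_j$ at which $\dot{\hat s}=\ddot{\hat s}=0$. If $t_j=1$, then $\dot z(1)\ge0$. Subtracting a small multiple of $1-t$, cut off near $1$, we arrange that $\dot z(1)>0$. If $t_j<1$, then $\dot z(t_j)=0$. If also $\ddot z(t_j)=0$, we subtract a small localized multiple of $(t-t_j)^2$.

On a small compact neighborhood $U_j$ of $t_j$ put
$$z_{j,\tau}=z+\lambda_j\sqrt\tau(\cdot-t_j)-\varepsilon_{j,\tau},\qquad \varepsilon_{j,\tau}=\max_{U_j}\big(z+\lambda_j\sqrt\tau(\cdot-t_j)-\hat s/\tau\big).$$
We take $\lambda_j=0$ in the first two of the following cases.

- *Either $t_j=1$ and $\dot{\hat s}(1)<0$, or $z\le0$ near $t_j$.* Then $\varepsilon_{j,\tau}=0$ for small $\tau$.
- *$\dot{\hat s}(t_j)=0<\ddot{\hat s}(t_j)$.* The maximum is attained within $O(\tau)$ of $t_j$. So $\varepsilon_{j,\tau}/\tau$ tends to the maximum of $r\dot z(t_j)-\frac12r^2\ddot{\hat s}(t_j)$, taken over $r\le0$ if $t_j=1$.
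- *$t_j$ belongs to $\mathcal T$ and $\ddot z(t_j)>0$.* Then $b_\pm>0$. A supporting line of the concave majorant gives $\lambda_j$ with $\max_r(\frac12\ddot z(t_j)r^2+\lambda_jr-b(r)r^4)=\beta\,\ddot z(t_j)^2$. The maximum over $U_j$ is attained within $O(\sqrt\tau)$ of $t_j$, so $\varepsilon_{j,\tau}/\tau$ tends to this number.

These cases are exhaustive. Put also $z_{0,\tau}=z-\max_{[0,1]}(z-\hat s/\tau)_+$. This function tends to $z$, because $z\le0$ on $M$.

Choose smooth nonnegative $\chi_0,\chi_1,\dots$ with sum at most $1$, and equal to $1$ on $\operatorname{supp}z$. We require that $\chi_0=0$ on $N$ and that, for $j\ge1$, $\chi_j$ be supported in $U_j$ and equal to $1$ near $t_j$. Then $z_\tau=\sum_{j\ge0}\chi_jz_{j,\tau}$ tends to $z$ and satisfies $\tau z_\tau\le\hat s$. Finally,
$$\Sigma_\tau(z_\tau)=\sum_{j\ge1}\hat\nu(\{t_j\})\,\varepsilon_{j,\tau}/\tau\to\Sigma(z).\qquad∎$$

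THEOREM 2. *Let (A1)–(A4) hold and let $\hat h$ be regular. Given $\bar h\in H$, put $\bar\delta=L\bar h$. The problem*

$(\mathrm{DO})$ *Minimize* $\ \tfrac12Q[v]+(\bar\delta_1,v)+\Sigma(Cv+\bar\delta_2)\ $ *over* $v\in L^2$

*has a unique solution $\bar v$. There is a unique $\bar\xi\in\partial\Sigma(C\bar v+\bar\delta_2)$ with $Q\bar v+C^*\bar\xi+\bar\delta_1=0$, and*
$$\tau^{-1}(w_{\hat h+\tau\bar h}-\hat w)\to(\bar v,\eta_{\bar\xi})\quad\text{in }L^2\ \text{ as }\tau\downarrow0 .$$

*Proof.* By Theorem 1, (3) and (9), $w_{\hat h+\tau\bar h}=S(\tau\bar\delta)+o(\tau)$ in $L^2$. Write the control and the multiplier of $S(\tau\bar\delta)$ as $\hat u+\tau v_\tau$ and $\nu_\tau=\hat\nu+\tau\xi_\tau$. By (9), $(v_\tau,\xi_\tau)$ is bounded in $L^2\times W^*$. By Proposition 1, $v_\tau$ minimizes
$$\tfrac12Q[v]+(\bar\delta_1,v)+\Sigma_\tau(Cv+\bar\delta_2)\quad\text{over }\|v\|_2\le r_0/\tau.\tag{17}$$

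*Convergence of the controls.* The functional $\Sigma$ is finite on $E_\alpha$, as follows from Lemmas 1(b) and 5(a) applied to $e-c\tau(1,\dots,1)$. So (DO) is feasible by (A2).

Let $z=Cv+\bar\delta_2$ with $\Sigma(z)<\infty$. Take $z_\tau$ from Lemma 5(b) and fix $\varepsilon\in(0,1)$. Put
$$v'_\tau=P\big((1-\varepsilon)z_\tau-z\big),\qquad e_\tau=z+Cv'_\tau-(1-\varepsilon)z_\tau\in E_\alpha .$$
Both have norm $O(\varepsilon)$ for small $\tau$. By Lemma 1(b), $\tau e_{\tau,i}\le\varepsilon\hat s_i+c\varepsilon\tau^2$, and hence $\tau(z+Cv_\tau')_i\le\hat s_i+c\varepsilon\tau^2$.

It follows that $v''_\tau=v+v'_\tau+2c\varepsilon\tau v_0$ satisfies $\tau(Cv''_\tau+\bar\delta_2)\le\hat s$. Near $M_i$ this is due to the choice of $v_0$, and elsewhere it holds for small $\tau$. Moreover,
$$\Sigma_\tau(Cv''_\tau+\bar\delta_2)=(1-\varepsilon)\Sigma_\tau(z_\tau)+O(\varepsilon).$$
So the upper limit of the minima in (17) does not exceed the infimum of (DO). By Lemma 5(a), each weak limit point $\bar v$ of $v_\tau$ solves (DO), and $Q[v_\tau]\to Q[\bar v]$ along the corresponding sequence. The convergence is therefore strong.

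Suppose $v^1,v^2$ both solve (DO). Since $\Sigma$ is the sum of $\frac12\kappa$ and a convex functional, the cost at their midpoint is below the minimum by at least
$$\tfrac18\big(Q[v^1-v^2]+\kappa(C(v^1-v^2))\big).$$
By (A4), $v^1=v^2$. Thus $v_\tau\to\bar v$, and $\bar z_\tau:=Cv_\tau+\bar\delta_2\to\bar z:=C\bar v+\bar\delta_2$.

*Convergence of the multipliers.* Complementarity gives $\xi_\tau\in\partial\Sigma_\tau(\bar z_\tau)$. By Lemma 5, every weak limit point $\bar\xi$ lies in $\partial\Sigma(\bar z)$. By (2), $C^*\xi_\tau\to-Q\bar v-\bar\delta_1$ strongly.

The function $e\mapsto\Sigma(\bar z+e)$ is finite and differentiable on $E_\alpha$. Indeed, $e$ changes only the finitely many terms of (15) with $t\in T_i$. If the denominator of such a term vanishes, then $l_i(t)\ge2$ and $\dot e_i(t)=0$. If $\beta_{i,t}=\infty$, then $l_i(t)\ge3$ and $\ddot e_i(t)=0$. So $\bar\xi$ is determined on $E_\alpha$ and on $CL^2$. By (A2) it is unique, and $\xi_\tau\rightharpoonup\bar\xi$.

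For strong convergence it suffices to show that $\langle\xi_\tau,y_\tau\rangle\to0$ along any sequence $\tau\to0$ with $y_\tau\rightharpoonup0$. Write $y_\tau=CPy_\tau+e_\tau$. Clearly $(C^*\xi_\tau,Py_\tau)\to0$. The proof of Lemma 1(b) and the compact embedding $W^{q_i,2}\subset C^{q_i-1}$ give $e_{\tau,i}^2\le o(1)\hat s_i$ on $\operatorname{supp}\nu_{\tau,i}$. If $q_i=1$, then $e_{\tau,i}$ vanishes there. Also
$$\langle\nu_\tau,\hat s\rangle\le\langle\nu_\tau-\hat\nu,\tau\bar z_\tau\rangle=O(\tau^2).$$
By the Cauchy–Schwarz inequality, $\langle\xi_\tau,e_\tau\rangle=\tau^{-1}\langle\nu_\tau,e_\tau\rangle\to0$. ∎

REMARK 3. For order three, class $C^2$ in the definition of a regular parameter cannot be replaced by Lipschitz continuity. Consider the triple integrator $x^{(3)}=u$ with $\varphi=\frac12u^2$ and the constraint $x\le h_4$. Let $\hat u=0$, $\hat h_1=0$, $\hat h_3=0$, let $\hat\nu$ be the unit mass at $\frac12$, and take $\hat h_2=\hat\eta$ and
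$$\hat h_4(\tfrac12+r)=b(|r|)\,r^4,\qquad b(r)=2+\sin\log\log(1/r).$$
Then $\hat h_2$ and $\hat h_4^{(3)}$ are Lipschitz, and (A1)–(A4) hold.

For $b_0\in\{1,3\}$ choose $\tau_n\to0$ with $b(\sqrt{\tau_n})=b_0$. Then $\tau_n^{-2}\hat s(\frac12+\sqrt{\tau_n}\,r)\to b_0r^4$ locally uniformly. Along $\tau_n$, the preceding proofs apply with $\beta=1/(16b_0)$.

Take the direction whose only nonzero component is $\bar h_2=y^{(3)}$, where $y=t^3(t-\frac12)^2$. The difference quotients of the control tend to the minimizer of
$$\tfrac12\|v-\bar h_2\|_2^2+\frac{(\ddot z(\frac12)_+)^2}{16b_0}\quad\text{subject to }z=Cv,\ \ z(\tfrac12)=\dot z(\tfrac12)=0 .$$
Since $\bar h_2$ is feasible and $\ddot y(\frac12)>0$, this minimizer depends on $b_0$. So the directional derivative does not exist.

## 5. Necessary conditions for stability and sensitivity

We now assume only (I), (II) and (H). Let $(s,\nu)$ be complementary. If $s$ is close to $\hat s$ in $W_\infty$ and $w=(u,\eta_\nu)$ is close to $\hat w$ in $L^\infty$, then $w$ is stationary for
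$$h=\hat h+\big(0,\ \Phi(w,\hat h),\ 0,\ s+G(u,\hat h)\big),\tag{18}$$
and $w=w_h$ by uniqueness. For $u=\hat u$ we have $\Phi(w,\hat h)=C^*(\nu-\hat\nu)$.

LEMMA 6. *(H) implies (A1) and (A2).*

*Proof.* If $\hat s_i(0)=0$, lowering $\hat h_{4,i}$ by a small constant makes the problem infeasible. So (A1) holds.

Let $\chi_{i,\alpha}$ be the cut-off in (16) for $\Omega=F_i$ and $\varepsilon=\alpha$. Since $\hat s_i^{(q_i)}$ is continuous and vanishes on $F_i$, we can fix $\alpha$ so small that $(\chi_{i,\alpha}\hat s_i)_i$ is within $\theta/2$ of $\hat s$ in $W_\infty$, and $0\notin F_{i,\alpha}$.

Let $t\in T_i$ have multiplicity $k$, and put $l=l_i(t)$. By (16), an arbitrarily small change in $C^{q_i}$ makes $\hat s_i$ equal, near $t$, to its Taylor polynomial of degree $q_i$. This preserves nonnegativity. Near $t$, that polynomial is $|\cdot-t|^k$ times a positive polynomial. Replace the factor $|\cdot-t|^k$ by
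$$|\cdot-t|^{k-2l+2}\prod_{j=1}^{l-1}(\cdot-t+j\varepsilon)^2,$$
and join the result to the previous function by a fixed partition of unity. Do this at every $t\in T_i$, and then multiply by $\chi_{i,\alpha}$.

For all small $\varepsilon$ we obtain $s\ge0$ with $\|s-\hat s\|_{W_\infty}<\theta$. Each $s_i$ vanishes on $M_i\cup F_{i,\alpha}$ and at the points $t-j\varepsilon$, where $t\in T_i$ and $0\le j<l_i(t)$.

Let $\xi=\xi^+-\xi^-$ be a signed measure supported on these zeros. For small $\lambda>0$, apply (18) to $u=\hat u$ and the two pairs $(s,\hat\nu+\lambda\xi^\pm)$. Estimate (4) gives $\|\eta_\xi\|_2\le\ell\|C^*\xi\|_2$. Hence
$$\|\xi\|_*\le c\|C^*\xi\|_2,\tag{19}$$
with $c$ independent of $\varepsilon$.

As $\varepsilon\to0$, divided differences converge in $W^*$ to derivatives. So (19) holds for all linear combinations of the functionals defining $E_\alpha$, and therefore on $E_\alpha^\perp$. By the closed range theorem, $C$ maps $L^2$ onto $W/E_\alpha$. This is (A2). ∎

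For the second order conditions we first treat finite contact sets. Call a complementary pair $(\tilde s,\tilde\nu)$ *simple* if each $\tilde s_i$ has finitely many zeros, all of which lie in $M_i$ and are atoms of $\tilde\nu_i$, and if each zero $t$, or *node*, is of one of two types:

- *smooth:* $q_i\ge2$, $t<1$, $\tilde s_i\in C^2$ and $\ddot{\tilde s}_i(t)>0$;
- *corner:* $\dot{\tilde s}_i\le-c$ in a left neighborhood of $t$ and, if $t<1$, $\dot{\tilde s}_i\ge c$ in a right neighborhood.

Let $\tilde Q$ and $\tilde R$ be $Q$ and $R$ with $\hat\eta$ replaced by $\eta_{\tilde\nu}$. Let $V$ be the space of $v\in L^2$ such that $(Cv)_i(t)=0$ at all nodes $(i,t)$. Define $\Lambda:L^2\to W^*$ and a self-adjoint operator $\mathcal Q$ by
$$\langle\Lambda v,y\rangle=\sum_{\text{smooth nodes}}\tilde\nu_i(\{t\})\,\frac{\dot z_i(t)\,\dot y_i(t)}{\ddot{\tilde s}_i(t)},\quad z=Cv,\qquad\mathcal Q=\tilde Q+C^*\Lambda .$$

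PROPOSITION 2. *Let (H) hold. If $(\tilde s,\tilde\nu)$ is simple and $\|\tilde s-\hat s\|_{W_\infty}+\|\eta_{\tilde\nu}-\hat\eta\|_\infty$ is small enough, then $(\mathcal Qv,v)\ge\ell^{-1}\|v\|_2^2$ for all $v\in V$.*

*Proof.* Let $\tilde h$ be the parameter (18) for $\hat u$ and $(\tilde s,\tilde\nu)$. Since $V$ has finite codimension, $V\cap L^\infty$ is dense in it. Take $v\in V\cap L^\infty$ and $v_2\in L^\infty$. Put $z=Cv$ and $u_\tau=\hat u+\tau v+\tau^2v_2$. In $W_\infty$,
$$G(u_\tau,\tilde h)=-\tilde s+\tau z+\tau^2y+o(\tau^2),\qquad y=Cv_2+\tfrac12D^2_{uu}G\,(v,v).$$
At a node $(i,t)$, put $\lambda=\dot z_i(t)/\ddot{\tilde s}_i(t)$ and $k_{i,t}=\frac12\lambda\dot z_i(t)$ if it is smooth, and $\lambda=k_{i,t}=0$ if it is a corner. Near $t$, the function $G_i(u_\tau,\tilde h)$ has a unique maximum point $t_\tau=t+\tau\lambda+o(\tau)$, which equals $t$ at a corner. The maximal value is
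$$\tau^2\big(y_i(t)+k_{i,t}\big)+o(\tau^2).\tag{20}$$

By Lemma 6, (A2) holds. So we can choose $v_2$ such that $y_i(t)+k_{i,t}=-\varepsilon$ at every node. Then $u_\tau$ is feasible for small $\tau$. Since $\hat u$ is a local solution of $(\mathrm O)_{\tilde h}$, expansion of the Lagrangian gives
$$0\le J(u_\tau,\tilde h)-J(\hat u,\tilde h)=\tau^2\Big(\tfrac12(\mathcal Qv,v)+\varepsilon\sum_i\tilde\nu_i([0,1])\Big)+o(\tau^2).$$
Hence $(\mathcal Qv,v)\ge0$ on $V$.

Now take $v_2=0$. Add to $-G(u_\tau,\tilde h)$ a function of norm $O(\tau^2)$ in $W_\infty$ which, near each node, is constant and equal to the maximal value (20). The result $s_\tau$ is nonnegative and vanishes at the points $t_\tau$.

Let $\mu$ be any signed measure on the nodes, and let $\nu_\tau$ be obtained by moving the masses of $\tilde\nu+\tau\mu$ from $t$ to $t_\tau$. For small $\tau$ the pair $(s_\tau,\nu_\tau)$ is complementary. Only nodes with $q_i\ge2$ move, so $\eta_{\nu_\tau}\to\eta_{\tilde\nu}$ uniformly, and
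$$\tau^{-1}(\nu_\tau-\tilde\nu)\to\mu+\Lambda v\quad\text{in }W^* .$$
The parameter (18) for $u_\tau$ and $(s_\tau,\nu_\tau)$ is therefore
$$\tilde h+\tau\,(0,\mathcal Qv+C^*\mu,0,0)+o(\tau)\quad\text{in }Z.$$
By (4), $\|v\|_2\le\ell\|\mathcal Qv+C^*\mu\|_2$.

The elements $C^*\mu$ fill $V^\perp$. So the compression of $\mathcal Q$ to $V$ has no spectrum in $(-\ell^{-1},\ell^{-1})$. Being self-adjoint and nonnegative, it is at least $\ell^{-1}$. ∎

LEMMA 7. *(H) implies that $R(t)\ge\ell^{-1}I$ almost everywhere, and that*
$$Q[v]+\kappa(Cv)\ge\ell^{-1}\|v\|_2^2\quad\text{for all }v\in L^2 .$$
*In particular, (A3) and (A4) hold.*

*Proof.* Given $\varepsilon>0$, we construct a simple pair.

If $q_i\ge2$, let $N_i'$ be the set of accumulation points of $N_i$. Keep the finitely many atoms of $\hat\nu_i$ at distance greater than $\varepsilon$ from $N_i'$, or all atoms if $N_i'$ is empty. Move the remaining mass to the nearest points of a finite $\varepsilon$-net in $N_i'$.

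If $q_i=1$, then $\hat\nu_i$ has no atoms in $[0,1)$, by Lemmas 6 and 1(c). Keep the atom at $1$, if there is one. Divide $[0,1)$ into finitely many intervals of mass at most $\varepsilon$, and concentrate each nonzero mass at a point of $N_i$ in its interval.

The resulting measure $\tilde\nu$ has finite support, and $\|\eta_{\tilde\nu}-\hat\eta\|_\infty=O(\varepsilon)$.

Put $\tilde s=\hat s+\varepsilon'\pi$, with $\varepsilon'>0$ small and $\pi$ defined as follows. If $\tilde\nu_i=0$, then $\pi_i=1$. Otherwise, for $q_i=1$, let $\pi_i$ be the distance to $\operatorname{supp}\tilde\nu_i$. For $q_i\ge2$, let $\pi_i$ be the product of $(\cdot-t)^2$ over the atoms $t<1$ of $\tilde\nu_i$, multiplied by $(1-\cdot)$ if $1$ is an atom. The pair $(\tilde s,\tilde\nu)$ is simple, so Proposition 2 applies.

The operator $\mathcal Q$ is a compact perturbation of multiplication by $\tilde R$, and $V$ has finite codimension. So the essential spectrum of that multiplication operator lies in $[\ell^{-1},\infty)$. This means that $\tilde R(t)\ge\ell^{-1}I$ almost everywhere.

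Next let $z=Cv$ with $\kappa(z)<\infty$. All nodes lie in $N_i$, so $v\in V$. At smooth nodes in $N_i'$ we have $\dot z_i=0$. At the other smooth nodes the mass is unchanged, and $\ddot{\tilde s}_i\ge\ddot{\hat s}_i$. Consequently
$$\ell^{-1}\|v\|_2^2\le(\mathcal Qv,v)\le\tilde Q[v]+\kappa(z).$$
Both $\tilde R-R$ and $\tilde Q-Q$ have norm $O(\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

Theorem 1 and Lemmas 6 and 7 show that (H) is equivalent to (A1)–(A4). It remains to transfer differentiability from the reference parameter to its neighbors.

Assume these conditions. By Theorem 1 we can decrease $\theta$ so that $\|w_h-\hat w\|_\infty<\rho/4$ and Lemma 4(a) applies throughout the ball. Let $h$ be a regular parameter in this ball. Then (II) holds at $(h,w_h)$. So does (H), with $\rho/2$ in place of $\rho$ and a smaller $\theta$. By Lemmas 6 and 7, conditions (A1)–(A4) hold at $(h,w_h)$, and Theorem 2 applies there. We have proved the main result.

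THEOREM 3. *Let (I) and (II) hold. The following statements are equivalent.*

*(i) Conditions (A1)–(A4) hold.*

*(ii) The Lipschitz stability property (H) holds.*

*(iii) Property (H) holds and, for some $\theta>0$, the map $h\mapsto w_h\in L^2$ is differentiable in every direction of $H$ at every regular $h$ with $\|h-\hat h\|_H<\theta$.*

*The directional derivative is given by problem (DO), formed at $(h,w_h)$. If no $q_i$ equals $3$, every continuous parameter is regular.*

REMARK 4. For $d=q=1$, the functionals $\kappa$ and $\Sigma$ take only the values $0$ and $+\infty$. Condition (A4) and problem (DO) are then the counterparts of the coercivity condition and of the linear-quadratic problem in Malanowski (2007a).

Even in this case, (A2) cannot be replaced by pointwise independence on the whole contact set. Take $\dot x_1=x_2$, $\dot x_2=u$, $\varphi=\frac12u^2$ and the constraint $x_1\le h_4$, with $q=1$, $\hat h=(0,0,0,1-t)$ and $\hat w=0$. The only contact point is $t=1$, and it is not flat. Conditions (A1)–(A4) hold, although $B\equiv0$. A transversal contact at the final time must therefore be exempted from the necessity of pointwise independence asserted in that paper.
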